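# Towards Optimal Policy Learning from Partially Observed Trials: Generic Identification through Follow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized trials that record different covariates do not, in general, identify the value of a policy that uses all of them, even with the help of a confounded observational study. We show that follow-up generically removes this obstruction for covariates that persist over time. The setting is a finite, time-homogeneous Markov environment with known state domains and arbitrary confounding within each round. Take any causal diagram in which each state variable affects its own next value and, eventually, the reward. For almost every choice of mechanisms and initial distributions, sufficiently long trials determine what each trial would have shown had it recorded every state variable recorded by any of them. For $k$ binary state variables that change over time, $2k^2+1$ rounds suffice. In the fully connected diagram on $k$ changing covariates with $m$ levels, one per trial, $2k$ rounds generically suffice, and for large $m$ fewer do not. When every state variable is recorded somewhere, we give a learner that is safe with high probability in every environment of our model and approaches the optimal value in the generic cases above. For two trials with binary actions and rewards in a randomly perturbed environment, its sample complexity is polynomial.

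## 1 Introduction

A personalized treatment rule may depend on many characteristics of a patient, and the evidence for it rarely comes from one study. Health records contain many covariates but are confounded. Randomized trials are unconfounded, but each records only what its designers chose. Causal data fusion studies when such sources identify an effect [3, 12, 20], and often they do not.

Joshi, Zhang and Bareinboim [9] isolate a basic instance. An observational study records covariates $\mathbf C_1$ and $\mathbf C_2$, one trial records $\mathbf C_1$, and another records $\mathbf C_2$. The value of a policy that uses both is not identifiable. They derive lower bounds that improve on the natural bound [14] and optimize the policy against these bounds. Such a policy can remain suboptimal at every sample size.

Their model has one decision per participant. Many trials, however, follow participants over several visits, and covariates such as blood pressure, kidney function and sex carry over between visits. Additional visits can only narrow the bounds. We ask whether they can close them, even if the trials have no covariate in common.

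Our approach uses future rewards, which every trial records, as a common coordinate system for the state. Each trial reveals how its own covariates act in these coordinates, and the resulting matrices can be multiplied. The closest earlier ideas are the realization theory of hidden Markov models [4, 6, 8] and the alignment of partial neural recordings through shared linear dynamics [15, 21].

The difficulty is to show that the coordinate system exists. A single binary reward must distinguish exponentially many states, although most variables reach it only through other variables. Generic results for unstructured hidden Markov models [1, 7] do not apply, because the models of a sparse diagram form a null set among them.

Our contributions are as follows. (1) For every *persistent* diagram, we prove that recording a state variable in one trial is generically as informative as recording it in all. If every state variable can change over time, the required follow-up is polynomial in the number of variables and their domain sizes. (2) We find the exact follow-up needed in the fully connected diagram with large, equal domains. For two trials it is four rounds. (3) We derive a finite-sample safe learner, with a smoothed polynomial sample bound for two trials. Related work is in Appendix A, and all proofs are in Appendices B and C.

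## 2 Preliminaries

Capital letters denote variables, lowercase letters their values, and $\Omega_V$ the domain of $V$. All domains are finite, and endogenous variables have at least two values. Distributions are row vectors, functions are column vectors, and $\mathbf 1$ is the constant function.

We use structural causal models (SCMs) [16] that repeat over time. A *round diagram* $\mathcal G$ is a directed acyclic graph with the following nodes:

- state variables $\mathbf S$ and exogenous variables $\mathbf U$, all of which are roots;
- an action $X$, a reward $Y\in[0,1]$, and a possibly empty set $\mathbf W$ of *transient* variables;
- for each $V\in\mathbf S$, a sink $V'$ that holds the value of $V$ in the next round.

A state variable is *fixed* if $V$ is the only parent of $V'$ and $V'=V$ by definition. Otherwise it is *evolving*. We write $k=|\mathbf S|$ and $N=|\Omega_{\mathbf S}|$.

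An SCM compatible with $\mathcal G$ assigns a distribution to each exogenous variable. It assigns a conditional probability table, representing a structural function with private noise, to $X$, $Y$, each transient variable, and $V'$ for each evolving $V$. The same tables apply in every round, and exogenous variables are redrawn independently. A confounder that lasts across rounds is modeled as an unrecorded state variable. Interventions define the *kernel*, a family of $N\times N$ matrices

$$T_{x,y}(s,s')=P_x(Y=y,\mathbf S'=s'\mid \mathbf S=s). \tag{1}$$

A property holds for *almost every* SCM compatible with $\mathcal G$ if, for any given domains, it fails only on a Lebesgue-null set of tables and initial distributions. The measure is taken on the parameters of $\mathcal G$ itself.

## 3 Safe Policy Learning over Multiple Rounds

An SCM $\mathcal M^*$ generates two kinds of data.

1. **Observational data.** Trajectories start from the target distribution $\nu$ and follow the behavior policy, which may be confounded.
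2. **Experimental data.** There are $d$ trials of $H$ rounds. Trial $i$ starts from an unknown distribution $\nu_i$ and draws actions uniformly and independently. In each round it records $X$, $Y$ and a set $\mathbf R_i\subseteq\mathbf S\cup\mathbf W$. We write $p_i$ for the law of its records.

The initial distributions may be free or constrained to coincide. The proofs cover both cases.

The data *determine* a quantity if it takes the same value in every SCM that has the same endogenous variables and domains and produces the same data. These competing SCMs may have any round diagram and need not be generic.

Let $\Pi$ be the set of policies given by rules $\pi_t:\Omega_{\mathbf S}\to\Omega_X$ for $t=1,\dots,L$. Put $J(\pi;\mathcal M)=\mathbb E_\pi[Y_1+\dots+Y_L]$, and let $\tau$ be the corresponding value of the behavior policy. Following [9], safe policy learning solves

$$\max_{\pi\in\Pi}\ \inf_{\mathcal M\in\mathbb M}J(\pi;\mathcal M)-\tau, \tag{2}$$

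where $\mathbb M$ is the set of SCMs that agree with the data. We look for conditions under which the infimum loses nothing.

### 3.1 Persistent Diagrams

The *summary graph* of $\mathcal G$ is obtained by deleting $X$ and $\mathbf U$ and merging each $V$ with $V'$.

**Definition 1 (Persistent Diagram).** A round diagram is *persistent* if every state variable $V$ has an edge $V\to V'$ and a directed path to $Y$ in the summary graph.

The definition places no restriction on confounding. The path requirement only excludes variables that cannot affect any reward once the actions are set.

One example is the *saturated diagram*, the repeated form of the diagram in [9]. All state variables are parents of all transient variables. Both kinds are parents of $X$, and all of these are parents of $Y$ and of each evolving $V'$. One exogenous variable is a parent of every node that has a table.

The saturated diagram contains models in which the state is redrawn independently in each round. In those models follow-up yields only independent copies of the one-round data, so the non-identifiability in [9] remains. An exceptional set is therefore unavoidable in what follows.

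## 4 Identification from Multiple Trials

Let $\mathbf C\subseteq\mathbf S$ be the set of state variables recorded by at least one trial. The *completed trial* $i$ is the hypothetical version of trial $i$ that records $\mathbf R_i\cup\mathbf C$.

Fix an action $x_0$. For a word $u=y_1\cdots y_j$ of reward values, let $T_u=T_{x_0,y_1}\cdots T_{x_0,y_j}$. The empty word gives the identity.

**Definition 2 (Rank Condition).** The *rank condition of order $h$* holds if, for every trial $i$, the matrix

$$\Lambda_i(u,v)=\nu_iT_uT_v\mathbf 1,\qquad |u|,|v|\le h, \tag{3}$$

has rank $N$.

The entries are probabilities of reward sequences, so this is a property of the observed distributions. When it holds, choose $N$ columns $T_v\mathbf 1$ that form an invertible matrix $O$. For each $i$, choose $N$ rows $\nu_iT_u$ that form an invertible matrix $A_i$. For any matrix $B$, put

$$\Gamma(B)=(A_iO)^{-1}(A_iBO)=O^{-1}BO. \tag{4}$$

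This is the classical observable-operator construction [4, 8]. What matters here is that its value does not depend on $i$.

Let $D_{V=c}$ be the diagonal matrix of the indicator of $V=c$, and let $K^i_{x,y,r}(s,s')=P_x(\mathbf R_i=r,y,s'\mid s)$.

**Lemma 1.** *Under the rank condition of order $h$, trials of $H\ge 2h+1$ rounds determine the law of every completed trial of every length $L$. For completed trial $i$,*

$$P_{x_{1:L}}(c_{1:L},r_{1:L},y_{1:L})=(\nu_iO)\prod_{t=1}^{L}\Big[\Big(\prod_{V\in\mathbf C}\Gamma(D_{V=c_{t,V}})\Big)\Gamma(K^i_{x_t,y_t,r_t})\Big](A_iO)^{-1}(A_i\mathbf 1), \tag{5}$$

*where each $\Gamma(D_{V=c})$ is computed from any trial that records $V$.*

Our main result derives the rank condition from the diagram.

**Theorem 1.** *Let $\mathcal G$ be persistent. Put $h=k\sum_{V\in\mathbf S}(|\Omega_V|-1)$ if all state variables are evolving, and $h=N-1$ otherwise. Almost every SCM compatible with $\mathcal G$ satisfies the rank condition of order $h$. For these SCMs, trials of $H\ge2h+1$ rounds determine the laws of all completed trials of every length.*

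*Proof (sketch).* It suffices to find one choice of tables, possibly with negative entries, that has full rank. We keep a tree of edges leading to $Y$ and write functions of the state as polynomials. A monomial is read as a configuration of particles on the tree.

For suitable tables, multiplying by the reward creates a particle next to $Y$, and one round of dynamics moves particles away from $Y$. Each variable has its own eigenvalue, so a polynomial of degree less than $k$ in the dynamics delivers a new particle to a chosen variable. Filling the farthest variables first produces a triangular system containing every monomial. Exchanging particles and vacancies gives the same conclusion for the rows. Fixed variables are separated by a spectral argument. □

For $k$ evolving binary variables, the theorem uses $2k^2+1$ rounds to resolve $2^k$ states, even if the reward is binary and has one state variable as a parent. Unrecorded state variables are allowed, provided their domain sizes are known. Multiplying Eq. (5) by a policy's action probabilities evaluates any policy based on $\mathbf C$ and the recorded history, in the population of trial $i$.

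**Corollary 1.** *In the setting of Thm. 1, suppose $\mathbf C=\mathbf S$. For almost every $\mathcal M^*$, an SCM agrees with the trials if and only if it has the same $\nu_i$ and $K^i$ for all $i$. In particular, the trials determine $T$ and an optimal policy in $\Pi$. The same holds if each participant is randomized once and keeps that action.*

Thus the sharp bounds on any quantity are exactly those from one-round trials that all record $\mathbf S$ and $\mathbf S'$. What can remain unidentified concerns the transient variables.

**Proposition 1.** *Let $\mathcal G$ be saturated, $\mathbf C=\mathbf S$, and $H\ge 2h+1$. For almost every SCM, the trials and the full observational law determine $P_x(y,w\mid s)$ if and only if some trial records all of $\mathbf W$.*

### 4.1 Sharpness of the Follow-up Length

In the saturated diagram, a trial's own covariate shortens the required follow-up.

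**Theorem 2.** *Let $\mathcal G$ be saturated, with $\mathbf W=\emptyset$ and $k\ge2$ evolving state variables $C_1,\dots,C_k$ of $m$ levels each. Let trial $i$ record $C_i$, for $i=1,\dots,k$, and put $q=|\Omega_X||\Omega_Y|$. For almost every SCM the following hold.*

*(i) If $H\ge 2k$, the trials determine $T$.*

*(ii) If $H\le 2k-1$ and $m>2kq^{k-1}$, another SCM compatible with $\mathcal G$ has the same trial laws and the same observational law at every length, but gives some two-round policy a different value.*

For two trials with binary actions and rewards and $m>16$, four rounds are therefore necessary and sufficient for generic identification of the kernel.

## 5 Safe Policy Learning with Finite Samples

Suppose $\mathbf C=\mathbf S$ and each study has $n$ independent participants. From the observational study we use only the initial state and the total reward over $L$ rounds. Alg. 1 solves Eq. (2) over a confidence set, as is usual in robust policy improvement [5].

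> **Algorithm 1: Safe Policy Learning with Follow-up**
>
> **Input:** empirical laws $\hat p_1,\dots,\hat p_d,\hat\nu$, empirical baseline $\hat\tau$, and $\delta\in(0,1)$.
>
> 1. Set $\eta=\big(1+\sqrt{\ln((d+2)/\delta)}\big)/\sqrt n$.
> 2. Let $\hat{\mathbb M}$ contain the SCMs whose $p_1,\dots,p_d,\nu$ are each within Euclidean distance $\eta$ of their estimates. If it is empty, return the behavior policy.
> 3. Choose $\hat\pi\in\Pi$ maximizing $v(\pi)=\inf_{\mathcal M\in\hat{\mathbb M}}J(\pi;\mathcal M)$.
> 4. Return $\hat\pi$ if $v(\hat\pi)>\hat\tau+L\eta$, and the behavior policy otherwise.

Let $\kappa\in[0,\infty]$ be the least constant such that every competitor of $\mathcal M^*$, with kernel $T'$ and trial laws $p'_i$, satisfies

$$\max_{x,s}\sum_{y,s'}|T'_{x,y}(s,s')-T_{x,y}(s,s')|\le\kappa\max_i\|p_i'-p_i\|_2 . \tag{6}$$

We set $\kappa=\infty$ if no finite constant works. The algorithm needs neither $\kappa$ nor $\mathcal G$.

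**Theorem 3.** *For every $\mathcal M^*$, with probability at least $1-\delta$, the policy returned by Alg. 1 has value at least $\tau$ and at least*

$$\max_{\pi\in\Pi}J(\pi;\mathcal M^*)-L\eta\,(2+\sqrt N+L\kappa). \tag{7}$$

*Moreover, $\kappa<\infty$ for almost every SCM in the setting of Thm. 1 with $\mathbf C=\mathbf S$, and in that of Thm. 2(i).*

A finite $\kappa$ could still be exponentially large. For two trials, a small random perturbation is likely to prevent this.

**Theorem 4.** *In the setting of Thm. 2, let $k=2$, $H=4$, $m\ge4$, and $X,Y\in\{0,1\}$. Let $\sigma>0$, and suppose all entries of $\nu_1,\nu_2$ are at least $\sigma$. Let $T^0$ be any kernel with entries at least $10m^2\sigma$. Put $T=T^0+\sigma\Xi$, where $\Xi$ is standard Gaussian in the space of perturbations that preserve the sums over $(y,s')$. With probability at least $3/4$, $T$ is a kernel and $\kappa\le(m/\sigma)^{c_0}$, for an absolute constant $c_0$.*

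On this event, $n=\mathrm{poly}(m,1/\sigma,L,1/\varepsilon,\log(1/\delta))$ participants give a safe policy whose value is at least the optimum over $\Pi$ minus $\varepsilon$. The unperturbed kernel may itself be unidentifiable.

## 6 Conclusions

With one decision per participant, covariates recorded in separate trials generally yield only bounds on a personalized policy. In finite Markov environments with persistent diagrams, follow-up generically links the recorded state variables. If each state variable appears in some trial, safe learning then converges to the optimal value. Appendix D discusses the limits of these conclusions.

## Appendix

## A Related Work

**Partial Observability and Safe Policy Learning.** Graphical work on marginal data sources asks for identification in all models of a diagram [11, 12, 20]. Our criterion concerns almost all models and uses the repetition of mechanisms. Safe learning has been studied with bounds [9], sensitivity models [10] and confidence sets [5]. The principle behind Alg. 1 comes from that literature. Wendland et al. [22] learn policies when state features are dynamically missing, under assumptions on the missingness mechanism.

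**Hidden Markov Models.** The algebra in Eq. (4) is classical [4, 6, 8], and related invertibility conditions are assumed in confounded policy evaluation [19]. Allman et al. [1] prove generic identifiability for unconstrained transition matrices, with emissions independent of the next state given the current one. Huang et al. [7] show that logarithmic windows generically suffice in that class. The shift construction in Thm. 2(i) is in the spirit of [7, 17]. Zhang et al. [23] treat tree-structured hidden states with an observation at every node. Thm. 1 can be viewed as a finite-state relative of Lin's structural theory for linear systems [13]. To our knowledge, full rank from one output at a polynomial window has not previously been shown for arbitrary diagrams of persistent evolving variables.

**Unpaired Measurements.** Aligning partial recordings through common dynamics is known as stitching in neuroscience, where it is developed for linear systems [15, 21]. Sturma et al. [18] identify joint distributions from unpaired domains in linear models. We impose no functional form.

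## B Proofs of Identification

### B.1 Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Let $B$ be the identity, some $K^i_{x,y,r}$, or some $D_{V=c}$ with $V\in\mathbf R_i\cap\mathbf S$. Each entry $\nu_iT_uBT_v\mathbf 1$ of $A_iBO$ is the probability, given an action sequence, of an event recorded by trial $i$ within $2h+1$ rounds. So are the entries of $\nu_iO$ and $A_i\mathbf 1$. Hence the right side of Eq. (5) is a function of the trial laws. By Eq. (4) it equals

$$\nu_i\prod_t\Big[\Big(\prod_{V\in\mathbf C}D_{V=c_{t,V}}\Big)K^i_{x_t,y_t,r_t}\Big]\mathbf 1,$$

which is the left side.

For a competitor with the same trial laws, form $A'_i$ and $O'$ from the same words. These are $N\times N$ matrices with $A_i'O'=A_iO$, so both are invertible. Eq. (5) therefore holds for the competitor too, with the same right side. □

*Proof of Corollary 1.* By Thm. 1, the first two rounds of completed trial $i$ determine $\nu_i(s)$ and $\nu_i(s)K^i_{x,y,r}(s,s')$. Almost every $\nu_i$ is positive, so $K^i$ is determined. Conversely, $\nu_i$ and $K^i$ determine $p_i$. Summing over $r$ gives $T$, and backward induction gives an optimal policy.

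For the last claim, apply Thm. 1 and Lem. 1 with $x_0=x$, separately for each action $x$. Computing $K^i_{x,y,r}$ then uses only the constant action sequence $x,x,\dots$. □

### B.2 Proof of Theorem 1

Consider a rooted forest on $\{1,\dots,k\}$ in which each non-root $r$ has a successor $\mathrm{next}(r)<r$. Let $\bar a$ be a vector of positive integers. For a nonnegative integer vector $a$, write $|a|$ for the sum of its entries, and put $\omega=|\bar a|$.

Take the real vector space with basis $[a]$, indexed by the integer vectors $0\le a\le\bar a$. Set $[a]=0$ outside this range. For distinct reals $\lambda_1,\dots,\lambda_k$, define

$$Q[a]=\langle\lambda,a\rangle[a]+\sum_{r\text{ non-root}}[a-e_{\mathrm{next}(r)}+e_r],\qquad E[a]=\sum_{r\text{ root}}[a+e_r]. \tag{8}$$

**Lemma 2.** *As $w$ ranges over the products of at most $k\omega$ factors from $\{Q,E\}$, the vectors $w[0]$ span the space. The functionals $[\bar a]^\top w$ span its dual.*

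*Proof.* Write $b\succ a$ if $b$ is larger at the largest index where the two differ. Every off-diagonal term $[b]$ of $Q[a]$ has $|b|=|a|$ and $b\succ a$.

We show by induction on $|c|$ that, for each $c$, some linear combination of products of length at most $k|c|$ sends $[0]$ into $[c]+\mathcal J_c$, where

$$\mathcal J_c=\mathrm{span}\{[b]:|b|=|c|,\ b\succ c\}.$$

These vectors form a triangular basis, which proves the first assertion. The case $c=0$ is trivial.

Let $j$ be the smallest index with $c_j>0$, and put $a=c-e_j$. Let $f\in[a]+\mathcal J_a$ be given by induction. Note that $\mathcal J_c$ is invariant under $Q$.

Suppose $b\ge0$, $|b|=|a|$ and $b\succ a$, and let $t$ be the largest index where they differ. Since the totals are equal, $a$ exceeds $b$ at some index below $t$. That index lies in the support of $a$, so $t>j$. For every $r$, the vector $b+e_r$ is thus at least $c$ at all indices from $t$ upward, and larger at $t$. Hence

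$$[b+e_r]\in\mathcal J_c\quad\text{for every }r. \tag{9}$$

Put $\varphi_r=[a+e_r]$ and $\mu=\langle\lambda,a\rangle$. We have $\varphi_r\in\mathcal J_c$ for $r>j$, while $\varphi_1,\dots,\varphi_j$ are independent modulo $\mathcal J_c$. By Eq. (9), modulo $\mathcal J_c$,

$$Ef\equiv\sum_{r\text{ root}}\varphi_r,\qquad Q\varphi_r\equiv(\mu+\lambda_r)\varphi_r+\sum_{r':\,\mathrm{next}(r')=r}\varphi_{r'}\quad(r\le j). \tag{10}$$

In the second relation, each omitted term moves a particle of $a$ and so has the form in Eq. (9).

Thus $Q$ acts triangularly on the span $\Phi$ of $\varphi_1,\dots,\varphi_j$ in the quotient. By the Cayley–Hamilton theorem on $\Phi/\mathbb R\varphi_j$, the operator

$$g(Q)=\prod_{r<j}(Q-\mu-\lambda_r)$$

maps $\Phi$ into $\mathbb R\varphi_j$.

It remains to see that $g(Q)Ef\not\equiv0$. Define a functional $\beta$ on $\Phi$ by $\beta(\varphi_j)=1$ and

$$\beta(\varphi_{\mathrm{next}(r)})=\frac{\beta(\varphi_r)}{\lambda_j-\lambda_{\mathrm{next}(r)}}$$

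along the path from $j$ to its root, with $\beta=0$ off this path. Eq. (10) gives $\beta Q=(\mu+\lambda_j)\beta$. It also gives $\beta(Ef)\ne0$, since the path contains exactly one root. Therefore

$$\beta(g(Q)Ef)=\beta(Ef)\prod_{r<j}(\lambda_j-\lambda_r)\ne0 .$$

A multiple of $g(Q)Ef$ lies in $[c]+\mathcal J_c$, and at most $j\le k$ factors were added. This completes the induction.

For the second assertion, transpose both operators and relabel $[a]$ as $[\bar a-a]$. This turns $E$ into itself. It turns $Q$ into the operator of Eq. (8) with $-\lambda$ in place of $\lambda$, plus $\langle\lambda,\bar a\rangle I$. Adding a scalar does not change the span of products of bounded length, so the first assertion applies. □

*Proof of Theorem 1.* Each $N\times N$ minor of $\Lambda_i$ is a polynomial in the tables and $\nu_i$, and is homogeneous in $\nu_i$. It suffices to find one point where the rows $\nu_iT_u$ and the columns $T_v\mathbf 1$ both span. At this point the tables may be signed, provided each conditional distribution sums to one, and $\nu_i$ may be any real vector. Some minor is then a nonzero polynomial on the affine hull of the parameter space, and its zero set is null. Lem. 1 gives the identification claim.

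**Case I: all state variables are evolving.** For every node other than $Y$ that reaches $Y$ in the summary graph, keep one outgoing edge on a shortest such path. The kept edges form a tree.

Follow the tree from a state variable $r$. If it meets another state variable before $Y$, call the first one $\mathrm{next}(r)$. Otherwise call $r$ a root. Numbering the state variables by increasing distance from $Y$ gives $\mathrm{next}(r)<r$.

Label every domain $0,1,\dots$, write $z_j$ for state variable $j$, and let $\bar a_j$ be its largest value. The *input* of a node is the sum of the values of its parents along kept edges. We choose the following signed tables.

- The reward and each transient node in the tree put mass equal to their input on $1$, and the remaining mass on $0$.
- The next value $z_j'$ has the unique signed law of total mass one with moments

$$\mathbb E[(z_j')^a]=(1+\epsilon a\lambda_j)z_j^a+\epsilon z_j^{a-1}\cdot\text{input},\qquad 1\le a\le\bar a_j. \tag{11}$$

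This law exists because Vandermonde matrices are invertible. Its dependence on $z_j$ uses the edge $V\to V'$. The remaining tables are arbitrary and sum out, since no table above depends on their nodes.

Each transient node in the tree feeds exactly one node, and does so affinely. Summing out these nodes therefore leaves $Y,z_1',\dots,z_k'$ with a product signed law given $z$. Their inputs are replaced by

$$\ell=\sum_{r\text{ root}}z_r\quad\text{for }Y,\qquad \iota_j=\sum_{r:\,\mathrm{next}(r)=j}z_r\quad\text{for }z_j'.$$

The monomials $z^a$ with $0\le a\le\bar a$ form a basis of the functions of the state. With $T=\sum_yT_{x_0,y}$, we have

$$Tz^a=\prod_{j:\,a_j\ge1}\big[(1+\epsilon a_j\lambda_j)z_j^{a_j}+\epsilon z_j^{a_j-1}\iota_j\big],\qquad T_{x_0,1}f=\ell\cdot Tf. \tag{12}$$

As $\epsilon\to0$, the operators $(T-I)/\epsilon$ and $T_{x_0,1}$ converge to $\tilde Q$ and $\tilde E$, where

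$$\tilde Qz^a=\langle\lambda,a\rangle z^a+\sum_{j:\,a_j\ge1}z^{a-e_j}\iota_j,\qquad \tilde Ef=\ell f.$$

On its domain, $z_j^{\bar a_j+1}$ equals a polynomial of lower degree. Identifying $z^a$ with $[a]$, it follows that $\tilde Qz^a-Qz^a$ has degree below $|a|$, and $\tilde Ez^a-Ez^a$ has degree below $|a|+1$.

Let $w$ be a product of $Q$ and $E$ with $t$ factors $E$, and let $\tilde w$ be the same product of $\tilde Q$ and $\tilde E$. Then $\tilde w\mathbf 1$ equals $w[0]$ plus terms of degree below $t$. By Lem. 2 and induction on the degree, the vectors $\tilde w\mathbf 1$ with $|w|\le k\omega$ span.

Let $\nu^*$ be the functional that extracts the coefficient of $z^{\bar a}$. Let $f\ne0$ have degree $t$ and top homogeneous part $f_t$. Lem. 2 gives $w$ of length at most $k\omega$ with $[\bar a]^\top wf_t\ne0$. This $w$ has exactly $\omega-t$ factors $E$, so lower-order terms cannot reach degree $\omega$. Thus $\nu^*\tilde wf\ne0$, and the rows $\nu^*\tilde w$ span as well.

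Spanning is an open condition. For small $\epsilon\neq0$, both conclusions therefore hold with $(T-I)/\epsilon$ and $T_{x_0,1}$ in place of $\tilde Q$ and $\tilde E$. Their products of length at most $k\omega=h$ are linear combinations of the $T_u$ with $|u|\le h$. This is the required point.

**Case II: some state variables are fixed.** Each $T_{x_0,y}$ is block diagonal, with one block for each value of the fixed variables. Paths from evolving variables avoid fixed ones. So Case I, with tables that ignore the fixed variables, shows that rows and columns generically span within each block. If no variable evolves, the blocks are scalars and this is immediate.

We claim that any two blocks of $T_{x_0,1}$ generically have disjoint spectra. The resultant of their characteristic polynomials is a polynomial in the tables, so one example suffices.

Choose a fixed variable $Z$ on which the two blocks differ, and a shortest path from $Z$ to $Y$. Let $Z$ send along this path a bit that differs between the two blocks. A transient node on the path copies its incoming bit, and an evolving node $V$ sends the indicator of $V\ne0$. Let $t_V$ be the bit received by a node on the path, and put $t_V=0$ for evolving nodes off the path.

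An evolving variable equal to $t_V$ keeps its value. Otherwise it keeps its value with probability $\theta_{V,t_V}$ and jumps to $t_V$ with the remaining probability. The reward has label $1$ with probability $\theta_{Y,t_Y}$. Take all the $\theta$'s algebraically independent in $(0,1)$.

Within a block, the chain has no cycles other than loops. Indeed, a variable with a constant target cannot change on a cycle, and this applies to the path variables one after another. Each block is therefore triangular in some ordering, with eigenvalues

$$\theta_{Y,t_Y(s)}\prod_{V\text{ evolving}:\ s_V\ne t_V(s)}\theta_{V,t_V(s)}. \tag{13}$$

Consider the first path node whose parameter occurs in this product, possibly $Y$. All earlier path nodes pass their bit on unchanged, so the subscript of that parameter is the bit sent by $Z$. The two blocks thus share no eigenvalue, which proves the claim.

Choose parameters at which these finitely many generic conditions all hold. The projection onto each block is then a polynomial in $T_{x_0,1}$. Hence the rows and columns, over words of all lengths, span $\mathbb R^N$. The span over words of length at most $j$ grows strictly with $j$ until it stabilizes, so length $N-1$ suffices. □

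### B.3 Proofs of Proposition 1 and Theorem 2

**Lemma 3.** *Let an SCM compatible with the saturated diagram have positive tables, and put $K_x=P_x(w,y,s'\mid s)$. Let $K'$ be sufficiently close to $K$, with the same support and the same marginal $P(w\mid s)$. Then some SCM compatible with this diagram has interventional law $K'$ and the same observational law.*

*Proof.* Let $K^{\rm obs}_x=P(w,x,y,s'\mid s)$. Then

$$K_x-K^{\rm obs}_x=\sum_uP(u)P(w\mid s,u)\big(1-P(x\mid s,w,u)\big)P(y,s'\mid s,w,x,u)$$

is positive on the support of $K_x$. Hence $K'_x-K_x^{\rm obs}\ge0$, and its sum over $(y,s')$ is $P(w,X\ne x\mid s)$.

For each $s$, draw $w$ and a natural action $\tilde x$ from their observational law. For the action $x=\tilde x$, draw the response $(y,s')$ from its observational conditional law. For every other $x$, draw it in proportion to $K'_x-K^{\rm obs}_x$. Let the exogenous variable hold all these draws. The resulting SCM has the required laws. □

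*Proof of Proposition 1.* If a trial records all of $\mathbf W$, apply Cor. 1. Otherwise, choose two values of each variable, and let $\chi$ be $+1$ on the first, $-1$ on the second and $0$ elsewhere. Add

$$\epsilon\,\chi(y)\prod_{W\in\mathbf W}\chi(w_W)$$

to $K_{x_0}(w,y,s'\mid s)$ at $s'=s$, for every $s$. The perturbation sums to zero over $y$, so Lem. 3 applies for positive tables and small $\epsilon$. Each trial sums over some transient variable, so its law is unchanged. But $P_{x_0}(y,w\mid s)$ changes. □

*Proof of Theorem 2.* **(i)** Fix $i$, and abbreviate $D_c=D_{C_i=c}$ and $T=\sum_yT_{x_0,y}$. Define $N\times N$ matrices $A_i$ and $O_i$ whose rows and columns, respectively, are

$$\nu_iD_{c_1}TD_{c_2}\cdots TD_{c_k},\qquad D_{c_1}TD_{c_2}\cdots TD_{c_k}\mathbf 1. \tag{14}$$

Suppose $\nu_i$ is uniform and the dynamics shift the covariates cyclically. Then $k$ successive readings of $C_i$ list the whole state, so $O_i$ and $NA_i$ are permutation matrices. Both matrices are therefore invertible for almost every SCM.

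For $B\in\{I,D_c,T_{x,y}\}$, each entry of $A_iBO_i$ is zero or a probability recorded within $2k$ rounds. The same holds for $\nu_iO_i$ and $A_i\mathbf 1$. The proof of Lem. 1, applied to trial $i$ alone with these matrices, shows that $2k$ rounds determine the law of that trial at every length. Cor. 1 then determines the kernel.

**(ii)** It suffices to take $H=2k-1$. Given the actions, a record in trial $i$ has probability

$$\nu_iD_1T_1D_2T_2\cdots D_{2k-1}T_{2k-1}\mathbf 1, \tag{15}$$

where each $D_t$ is some $D_{C_i=c}$ and each $T_t$ is some $T_{x,y}$.

Over all trials and choices, collect the rows $\nu_iD_1T_1\cdots T_{j-1}D_j$ with $1\le j\le k-1$. Also collect the columns $D_1T_1\cdots D_jT_j\mathbf 1$ with $0\le j\le k-1$. Each collection has at most $2k(mq)^{k-1}<N$ members. Choose a column $\alpha\ne0$ annihilated by all these rows, and a row $\beta\ne0$ that annihilates all these columns. In particular, $\beta\mathbf 1=0$.

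Add $\epsilon\alpha\beta$ to one matrix $T_{x_0,y_0}$. By Lem. 3, for positive tables and small $\epsilon$ this can be done without changing the observational law. In Eq. (15), each of $T_1,\dots,T_{k-1}$ is preceded by a collected row, and each of $T_k,\dots,T_{2k-1}$ is followed by a collected column. Working inward from both ends shows that the probability is unchanged.

The mean rewards $\rho(s,x)=\mathbb E_x[Y\mid s]$ are also unchanged. Choose $s$ with $\alpha(s)\neq0$. Consider a policy that plays $x_0$ in the first round exactly at $s$, and uses a rule $\pi_2$ in the second round. Its value changes by

$$\epsilon\,\nu(s)\alpha(s)\sum_{s'}\beta(s')\rho(s',\pi_2(s')).$$

For almost every SCM, $\nu$ is positive and $\rho(s',\cdot)$ is nonconstant for each $s'$. Changing $\pi_2$ at a state with $\beta(s')\ne0$ can then change the sum, so it is nonzero for some $\pi_2$. □

## C Proofs for Policy Learning

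### C.1 Proof of Theorem 3

An empirical distribution has expected Euclidean error at most $1/\sqrt n$, and one sample changes that error by at most $\sqrt2/n$. By McDiarmid's inequality, each of the $d+1$ estimated distributions has error above $\eta$ with probability at most $\delta/(d+2)$. Hoeffding's inequality gives the same bound for the event $|\hat\tau-\tau|>L\eta$. Assume that none of these events occurs, so that $\mathcal M^*\in\hat{\mathbb M}$.

Every $\mathcal M\in\hat{\mathbb M}$ has initial law within $2\eta\sqrt N$ of $\nu$ in $\ell_1$. Its kernel is within $2\kappa\eta$ of $T$ in the norm of Eq. (6). Coupling the trajectories round by round gives

$$|J(\pi;\mathcal M)-J(\pi;\mathcal M^*)|\le L\eta(\sqrt N+L\kappa).$$

Hence $v(\hat\pi)\ge\max_\pi J(\pi;\mathcal M^*)-L\eta(\sqrt N+L\kappa)$. If $\hat\pi$ is returned, its value is at least $v(\hat\pi)>\tau$. Otherwise the returned value is $\tau\ge v(\hat\pi)-2L\eta$. Both guarantees follow.

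In the two generic settings, Appendix B expresses $T$ as a rational function of the trial laws, with denominators that are nonzero at $\mathcal M^*$. This expression is valid for every SCM at which they remain nonzero, and it is Lipschitz on a small ball around the true laws. Outside that ball, the left side of Eq. (6) is at most $2$. Thus $\kappa<\infty$. □

### C.2 Proof of Theorem 4

We use the following consequence of the main results of Banks et al. [2].

*There is an absolute constant $c_1$ with the following property. Let $N\ge16$, let $B$ be a real $N\times N$ matrix with $\|B\|\le1$, let $0<\gamma<1$, and let $G$ have independent $\mathcal N(0,1/N)$ entries. With probability at least $0.9$, the matrix $B+\gamma G$ is diagonalized by some $P$ with $\|P\|\|P^{-1}\|\le(N/\gamma)^{c_1}$, and its eigenvalues are pairwise at least $(N/\gamma)^{-c_1}$ apart.*

Here $N=m^2$. Call a quantity *polynomial* if it is bounded by an absolute power of $m/\sigma$.

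By Chebyshev's inequality and a union bound over the $4N^2$ entries, $T$ is positive except with probability $0.04$. Condition on the sums $T_{x,0}+T_{x,1}$, which we may assume are stochastic matrices. Then $B_0=T_{0,1}$ and $B_1=T_{1,1}$ have independent Gaussian entries of variance $\sigma^2/2$, with means in $[-1,1]$.

**Step 1: each trial is well conditioned.** Let $A_i$ have rows $\nu_iD_cB_0D_{c'}$, and let $O_i$ have columns $D_cB_0D_{c'}\mathbf 1$, where $D_c=D_{C_i=c}$. After reordering, each of these four matrices is block diagonal with $m\times m$ blocks. Within a block, the entries are weighted sums over disjoint sets of entries of $B_0$. They are therefore independent Gaussians, with standard deviation at least $\sigma^2$.

A given column lies within distance $t$ of the span of the other columns of its block with probability at most $t/\sigma^2$. These distances are the reciprocals of the row norms of the inverse. Taking $t=\sigma^2/(100N)$ shows that all four inverses have polynomial norm, except with probability $0.04$.

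**Step 2: a commutator bound.** Apply the cited result to $B_0/N$. Except with probability $0.1$, the matrix $B_0$ has an eigenvector matrix $P$ with $\|P\|=1$, and both $\|P^{-1}\|$ and the inverse eigenvalue gaps are polynomial.

The vector $b=B_1\mathbf 1$ is independent of $B_0$ and has covariance $(N\sigma^2/2)I$. Each row of $P^{-1}$ has norm at least $1$, so its real or imaginary part has norm at least $1/\sqrt2$. Hence all coordinates of $P^{-1}b$ have modulus at least $\sigma/(25N)$, except with probability $0.04$.

The failure probabilities sum to less than $1/4$. Assume that no failure occurs. Then every matrix $F$ satisfies

$$\|F\|\le\mathrm{poly}(m/\sigma)\,\big(\|FB_0-B_0F\|+\|FB_1-B_1F\|+\|F\mathbf 1\|\big). \tag{16}$$

To see this, note that the first commutator and the eigenvalue gaps bound the off-diagonal entries of $P^{-1}FP$. The identity $Fb=(FB_1-B_1F)\mathbf 1+B_1F\mathbf 1$ bounds $(P^{-1}FP)(P^{-1}b)$. Dividing by the coordinates of $P^{-1}b$ then bounds the diagonal entries.

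**Step 3: stability.** Consider a competitor with $\max_i\|p'_i-p_i\|_2=\zeta$, and write $\approx$ for equality up to a polynomial multiple of $\zeta$. We may assume that $\zeta$ is below a suitable inverse polynomial, since otherwise Eq. (6) is immediate.

We have $A_i'O_i'\approx A_iO_i$, so $(A_i'O_i')^{-1}$ has polynomial norm. The entries of $A'_i$ and $O'_i$ lie in $[0,1]$. Thus $O_i'^{-1}=(A_i'O_i')^{-1}A_i'$ has polynomial norm, as do $g_i=O_iO_i'^{-1}$ and its inverse.

Apply Eq. (4), with $O_i$ in place of $O$, to both models, and use $O_i^{-1}\mathbf 1=(A_iO_i)^{-1}A_i\mathbf 1$. All probabilities involved are recorded within four rounds, so

$$T_{x,y}\,g_i\approx g_iT'_{x,y},\qquad D_{C_i=c}\,g_i\approx g_iD_{C_i=c},\qquad g_i\mathbf 1\approx\mathbf 1. \tag{17}$$

Consequently $F=g_1g_2^{-1}-I$ approximately commutes with $B_0$ and $B_1$, and $F\mathbf 1\approx0$. Eq. (16) gives $g_1\approx g_2$.

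So $g_1$ approximately commutes with the indicators of both covariates. Distinct states differ in some covariate, and therefore every off-diagonal entry of $g_1$ is approximately zero. Together with $g_1\mathbf 1\approx\mathbf 1$, this gives $g_1\approx I$. Eq. (17) now yields $T'\approx T$, which is the required bound on $\kappa$. □

## D Additional Discussions

**Limitations.** The results assume a finite Markov state with known domains, and mechanisms that are the same across rounds and studies. They do not protect against additional hidden state. Exact symmetries or parametric restrictions may place an environment in the exceptional set, and Lem. 1 then applies only if its rank condition holds.

The exact follow-up threshold is proved only in the setting of Thm. 2, and the lengths in Thm. 1 are not claimed to be optimal. The polynomial sample bound is proved only in the setting of Thm. 4. For sparse diagrams we show that $\kappa$ is generically finite, but it may be very large. We do not claim that Alg. 1 is computationally efficient, and we report no experiments.
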